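# The spectrum of the low-rank ReLU tangent kernel is a sorted random walk: depth, rank and conditioning up to polynomial factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deep ReLU networks with frozen random features and trained rank-$r$ readouts and biases (RF-LR) have a neural tangent kernel (NTK) that stays random at every width. Its conditioning has so far been described through a deterministic proxy. We determine every eigenvalue of the actual centered Gram matrix at Gaussian initialization, up to a factor polynomial in $M=nrL/\delta$. Here $n$ is the sample size, $L$ is the depth, and $\delta>0$ is the smallest eigenvalue of the first-layer Gram matrix. The result holds for all $r,L\ge2$, all widths $N\ge M^{C}$, and readout variances between $2$ and $2e^{2/r}$. The normalized log-eigenvalues are the sorted positive values of an explicit stopped random walk, each repeated $r-1$ times, followed by zeros.

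At the edge-of-chaos variance $2$, and for $r\ge3$, the centered condition number satisfies
$$\log\kappa_\perp=H+O\big(\sqrt{H\log M}+\log M\big),\qquad H\asymp\min\{L/r,\ n/r^2,\ \log N\},$$
with $H$ explicit. As $N\to\infty$, the factor $L$ can be dropped from $M$. In that limit, for $r\ge3$ and for $r$ and $1/\delta$ polynomial in $n$, rank of order $\sqrt{n/\log n}$ is necessary and sufficient for $\kappa_\perp$ to be polynomial in $n$ at every depth. At variance $2e^{2/r}$, in contrast, every rank $r\ge2$ gives $\kappa_\perp\le M^C$, and gradient descent with lazy output scaling converges at rate $1-M^{-C}$.

***Keywords*** Neural Tangent Kernel · Random Features · Low Rank · Condition Number · Products of Random Matrices

## 1 Introduction

The speed of lazy training is set by the spectrum of the tangent Gram matrix [3, 4]. The RF-LR architecture [1, 2] alternates $N$ frozen random ReLU features with a trained readout into a bottleneck of dimension $r$. Aiad, Yang and Zhang [1] ask how the depth $L$ and the rank $r$ control the conditioning of its kernel. For a deterministic proxy they state a lower bound $\Omega(rL)$ on the condition number, and they conclude that depth and rank commute. They leave open the actual kernel on general data and the link to gradient descent.

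We answer the question for the Gram matrix of the actual gradients, up to polynomial factors. At small rank this matrix does not concentrate, because the layer Jacobians are random $r\times r$ matrices. Two quantities then decay exponentially with depth: the angles between hidden states and their squared norms. The ratio of the two, read layer by layer, gives the whole spectrum.

### 1.1 Related work

Wide networks with finite bottlenecks converge to deep Gaussian processes [5]. Their Jacobians and tangent kernels remain random [6], and a sharp threshold for the collapse of such priors is known for the RBF kernel [7]. Conditioning at large depth is understood when all layers are infinitely wide [8]. When depth is comparable to width, the fluctuations of kernel entries are studied in [9, 10, 11]. The sharp bounds on the smallest eigenvalue in [12, 13] keep the depth fixed, and the guarantees of [14], which are polynomial in depth, require every layer to be wide. We know of no earlier description of the spectrum when the depth exceeds the bottleneck dimension.

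Three ingredients of our proofs are borrowed. The drifts below are combinations of the top two Lyapunov exponents of Gaussian matrix products [15]. Lower bounds obtained by crossing one activation hyperplane appear in [14, 16]. The bound on the least singular value of a Gaussian perturbation is the standard one from smoothed analysis [17]. We use no theorem of [1].

Our contributions, under the assumptions of Section 2.2, are:

- **The whole spectrum.** The log-eigenvalues equal the sorted path of one random walk, with error $O(\log M)$ (Theorem 4.1).
- **Depth, rank and width.** At the initialization of [1] and for $r\ge3$, we find the exponent of the condition number, with its constant (Corollary 4.1). At infinite width it stops growing at depth $n/(r-1)$ (Theorem 4.2), so the actual kernel does not share the growth in $L$ stated for the proxy.
- **Training time.** In the same setting, $T$ steps of kernel gradient descent fit about $2r^2\log T$ directions at large rank, when $\log T$ is much larger than $\log M$ and below $(1-\epsilon)H$ (Corollary 4.2).
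- **A critical variance.** Raising the variance by a relative amount of order $1/r$ makes every rank $r\ge2$ polynomially conditioned (Corollary 5.1). Lazily scaled gradient descent on the nonlinear network then converges (Theorem 5.1).

Sections 2 and 3 define the model, the walk and an exact recursion. Sections 4 and 5 state the results. The proofs are in the appendices.

## 2 Network definition and EOC parameterization

### 2.1 RF-LR architecture

Let $n,L,r\ge2$ and $x_1,\dots,x_n\in\mathbb S^{d-1}$. Put $d_0=d$, $d_1=\dots=d_{L-1}=r$ and $d_L=1$. With $\sigma$ the ReLU and $h^{(0)}(x)=x$, define
$$h^{(\ell)}(x)=N^{-1/2}A^{(\ell)}\sigma\big(W^{(\ell)}h^{(\ell-1)}(x)\big)+c^{(\ell)},\qquad f=h^{(L)}.$$
The $N$ rows of $W^{(\ell)}$ have law $\mathcal N(0,\mathrm{Id}/d_{\ell-1})$ and are frozen. The readouts $A^{(\ell)}\in\mathbb R^{d_\ell\times N}$ and the biases $c^{(\ell)}$ are trained. Initially $c^{(\ell)}=0$ and $A^{(\ell)}_{ij}\sim\mathcal N(0,2e^s)$, and all draws are independent. The edge-of-chaos (EOC) initialization of [1] is $s=0$.

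Let $K_{ij}=\langle\nabla f(x_i),\nabla f(x_j)\rangle$, with gradients taken in the trained parameters at initialization. Let $\lambda_1\ge\dots\ge\lambda_{n-1}$ be the eigenvalues of this quadratic form on $\mathbf 1^\perp$, and put $\kappa_\perp=\lambda_1/\lambda_{n-1}$.

### 2.2 Assumptions

Let $\delta$ be the smallest eigenvalue of
$$\Sigma^{(1)}_{ij}=\mathbb E\,\sigma(w^\top x_i)\sigma(w^\top x_j),\qquad w\sim\mathcal N(0,\mathrm{Id}/d).$$
We assume
$$\delta>0,\qquad 0\le s\le 2/r,\qquad M\ge nrL/\delta,\qquad N\ge M^{C_0},\tag{1}$$
where $C_0$ is a large absolute constant. All constants $c,C$, and those in $O(\cdot)$, are absolute unless stated otherwise.

Note that $\delta\le1/(2d)$ and that all angles between inputs are at least $\sqrt\delta$. Conversely, if these angles lie in $[\theta,\pi-\theta]$, then $\delta\ge c\,\theta^3/(d\log^{3/2}n)$ [16].

### 2.3 Signal propagation and the random walk

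Write $h^{(\ell)}(x_i)=\rho_{\ell,i}u_{\ell,i}$ with $\rho_{\ell,i}\ge0$ and $|u_{\ell,i}|=1$, using a fixed unit vector if $\rho_{\ell,i}=0$. Let $\theta_{\ell,ij}$ be the angle between $u_{\ell,i}$ and $u_{\ell,j}$. Put
$$\phi_{\ell,i}=N^{-1/2}\sigma\big(W^{(\ell)}h^{(\ell-1)}(x_i)\big),$$
and let $\hat\theta_{\ell,ij}\le\pi/2$ be the angle between $\phi_{\ell,i}$ and $\phi_{\ell,j}$.

Fix a pair $(i,j)$ and a layer $\ell\le L-1$. Orthonormalize $(\phi_{\ell,i},\phi_{\ell,j})$, completing arbitrarily if they are dependent, and apply $A^{(\ell)}/\sqrt{2e^s}$. This gives two independent standard Gaussian vectors in $\mathbb R^r$. Let $\xi_\ell$ be the length of the first. Let $g_\ell$ be the component of the second along the first, and let $\zeta_\ell$ be the length of its orthogonal part. This is Bartlett's decomposition. The variables
$$\xi_\ell\sim\chi_r,\qquad\zeta_\ell\sim\chi_{r-1},\qquad g_\ell\sim\mathcal N(0,1)$$
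are independent, also across layers, and
$$\rho_{\ell,i}^2=2e^s\xi_\ell^2|\phi_{\ell,i}|^2,\qquad \cot\theta_{\ell,ij}=\frac{\xi_\ell\cot\hat\theta_{\ell,ij}+g_\ell}{\zeta_\ell}.\tag{2}$$

**Definition 2.1** (The stopped walk)**.** Using the variables of the pair $(1,2)$, set, for $0\le\ell\le L-1$,
$$\vartheta_\ell=\prod_{m=1}^\ell\frac{\zeta_m}{\xi_m},\qquad q_\ell=\prod_{m=1}^\ell\frac{e^s\xi_m^2}{r},\qquad R_\ell=\log\frac{\vartheta_\ell}{q_\ell}=\sum_{m=1}^\ell\log\frac{r\,\zeta_m}{e^s\xi_m^3}.$$
Let $\tau$ be the first $\ell$ with $\vartheta_\ell<1/N$, or $L-1$ if there is none. Let $R_k^*$ be the $k$-th largest of $(R_1)_+,\dots,(R_\tau)_+$, and put $R^*_k=0$ for $k>\tau$.

The walk $\log\vartheta$ has drift $-\gamma_r$ and the walk $R$ has drift $\beta_r-s$. With $\psi$ the digamma function,
$$\gamma_r=\tfrac12\Big[\psi\big(\tfrac r2\big)-\psi\big(\tfrac{r-1}2\big)\Big],\qquad \beta_r=\log\tfrac r2-\psi\big(\tfrac r2\big)-\gamma_r .$$
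Both equal $\frac1{2r}+O(r^{-2})$. Appendix A.2 shows that
$$\beta_r<\frac1{2r}\le\gamma_r\le\frac2r,\qquad \beta_r\ge\frac1{6r}\ \ (r\ge3),\qquad\beta_2=-0.1159\ldots\tag{3}$$

## 3 NTK recursion

Define the layer Jacobians and the backward vectors by
$$D_{\ell,i}=N^{-1/2}A^{(\ell)}\operatorname{diag}\big(\mathbb 1[W^{(\ell)}u_{\ell-1,i}>0]\big)W^{(\ell)},\qquad b_{L,i}=1,\qquad b_{\ell,i}=D_{\ell+1,i}^\top b_{\ell+1,i}.$$
For $1\le\ell\le L-1$, the *innovation* of layer $\ell$ is
$$\iota_{\ell,i}=(D_{\ell+1,i}-D_{\ell+1,1})^\top b_{\ell+1,i},\qquad I_\ell(v)=\sum_iv_i\,\iota_{\ell,i}\in\mathbb R^r .$$

**Proposition 3.1** (Exact recursion)**.** *Suppose that no preactivation vanishes. Then $K=K^A+K^c$, where*
$$K^A_{ij}=\sum_{\ell=1}^L\langle b_{\ell,i},b_{\ell,j}\rangle\langle\phi_{\ell,i},\phi_{\ell,j}\rangle,\qquad K^c_{ij}=\sum_{\ell=1}^L\langle b_{\ell,i},b_{\ell,j}\rangle .$$
*For $v\perp\mathbf 1$ put $B_\ell(v)=\sum_iv_ib_{\ell,i}$. Then $v^\top K^cv=\sum_\ell|B_\ell(v)|^2$, $B_L(v)=0$, and*
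$$B_\ell(v)=D_{\ell+1,1}^\top B_{\ell+1}(v)+I_\ell(v)=\sum_{m=\ell}^{L-1}(D_{m,1}\cdots D_{\ell+1,1})^\top I_m(v).\tag{4}$$

*Proof.* The gradients in $A^{(\ell)}$ and $c^{(\ell)}$ are $b_{\ell,i}\phi_{\ell,i}^\top$ and $b_{\ell,i}$. Also $b_{\ell,i}=D_{\ell+1,1}^\top b_{\ell+1,i}+\iota_{\ell,i}$. Sum against $v$ and iterate. □

**Interpretation.** Angles at layer $\ell$ are of order $\vartheta_\ell$, and squared norms are of order $q_\ell$. By homogeneity, $|b_{\ell,i}|^2$ is of order $f^2/q_\ell$. Two inputs activate different neurons on a fraction $\vartheta_\ell$ of the next layer, so the squared innovation is of order $f^2\vartheta_\ell/q_\ell=f^2e^{R_\ell}$. It occupies the $r-1$ directions tangent to the sphere, and it vanishes once $N\vartheta_\ell\ll1$. The readouts contribute a floor of order $f^2$.

## 4 Depth scaling of the RF-LR spectrum

### 4.1 Main results

**Theorem 4.1** (The spectrum is a sorted random walk)**.** *Assume (1). With probability at least $1-1/M$, for all $1\le j\le n-1$,*
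$$\Big|\log\frac{\lambda_j}{f(x_1)^2}-R^*_{\lceil j/(r-1)\rceil}\Big|\le C\log M .$$
*On the same event, all eigenvalues of $K^A$ lie between $M^{-C}f(x_1)^2$ and $M^Cf(x_1)^2$.*

*Proof.* See Appendix C. □

**Corollary 4.1** (Conditioning at the EOC)**.** *Assume (1), $s=0$ and $r\ge3$. Put*
$$H_j=\beta_r\min\Big\{L,\ \frac j{r-1},\ \frac{\log N}{\gamma_r}\Big\},\qquad H=H_{n-1}.$$
*With probability at least $1-1/M$, for all $j$,*
$$\Big|\log\frac{\lambda_1}{\lambda_j}-H_j\Big|\le C\Big(\sqrt{H_j\log M}+\log M\Big).\tag{5}$$
*In particular, $\log\kappa_\perp=(1+o(1))H$ on this event when $H/\log M\to\infty$.*

*Proof.* See Appendix D.1. □

For large rank, $H$ is close to $\min\{L/(2r),\,n/(2r^2),\,\log N\}$. When the third term is the smallest and is much larger than $\log M$, we get $\kappa_\perp=N^{\beta_r/\gamma_r+o(1)}$. A wider network is then worse conditioned.

In the infinite-width regime of [1], the error term can be freed of the depth.

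**Theorem 4.2** (Saturation in depth)**.** *Let $s=0$, $r\ge3$, $\delta>0$ and $M\ge nr/\delta$. For every $L\ge2$ and all $N\ge N_0(M,L)$, the bounds (5) hold with probability at least $1-1/M$, with*
$$H_j=\beta_r\min\{L,\ j/(r-1)\}.$$

*Proof.* See Appendix D.2. □

**How much rank is needed.** At infinite width and $r\ge3$, we have $H\asymp\min\{rL,n\}/r^2$. For fixed data and rank, $\kappa_\perp$ stays bounded in probability as $L\to\infty$. Suppose now that $r$ and $1/\delta$ are at most polynomial in $n$. Theorem 4.2 gives the following, with probability at least $1-1/n$.

- If $r\ge c\sqrt{n/\log n}$, then at each depth $\kappa_\perp$ is bounded by a polynomial in $n$ that does not depend on the depth.
- If $r=o(\sqrt{n/\log n})$, then at each depth $L\ge n/(r-1)$ we have $\log\kappa_\perp=(1+o(1))\beta_rn/(r-1)$, so $\kappa_\perp$ is superpolynomial.

**From spectrum to optimization.** Run kernel gradient descent on $\mathbf 1^\perp$ with step $1/\lambda_1$, starting from a standard Gaussian residual. After $T$ steps, the expected squared residual has dropped by
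$$\mathcal N_T=\sum_{j=1}^{n-1}\big[1-(1-\lambda_j/\lambda_1)^{2T}\big].$$
This counts the fitted directions.

**Corollary 4.2** (Directions fitted in $T$ steps)**.** *Fix $\epsilon>0$. Consider a sequence of instances in which (5) holds, $M\to\infty$ and $\log T/\log M\to\infty$.*

- *If $\log T\le(1-\epsilon)H$, then $\mathcal N_T=(1+o(1))\frac{r-1}{\beta_r}\log T$.*
- *If $\log T\ge(1+\epsilon)H$, then $\mathcal N_T=n-1-o(1)$.*

*Proof.* The $j$-th term is at least $1-e^{-2M}$ if $\lambda_1/\lambda_j\le T/M$. It is at most $2/M^2$ if $\lambda_1/\lambda_j\ge TM^2$. By (5), the first case holds for $H_j\le(1-o(1))\log T$ and the second for $H_j\ge(1+o(1))\log T$. Now use $H_j=\min\{H,\beta_rj/(r-1)\}$ and $n\le M$. □

## 5 Low rank is enough above the critical variance

The drift of $R$ vanishes at the variance $2e^{\beta_r}$. For $r\ge3$ this lies strictly between the variance $2$, which preserves mean squared norms, and the variance $2e^{\beta_r+\gamma_r}$, at which $\log q$ has no drift.

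**Corollary 5.1** (At and above the critical variance)**.**

1. *Assume (1) and $s\ge\beta_r+1/(5r)$. Then $\kappa_\perp\le M^C$ with probability at least $1-1/M$. This covers $s\in[1/r,2/r]$ for every $r\ge2$. It also covers $s=0$ for $r=2$.*
2. *Fix $r\ge3$ and $s=\beta_r$. Let $L\to\infty$ with $n\ge rL$, $\log(n/\delta)=o(\sqrt L)$ and $\log N\ge2\gamma_rL$. Then*
$$\frac{\log\kappa_\perp}{\sqrt{v_rL}}\Rightarrow|\mathcal N(0,1)|,\qquad v_r=\tfrac14\psi'\big(\tfrac{r-1}2\big)+\tfrac94\psi'\big(\tfrac r2\big).$$

*Proof.* See Appendix D.1. □

At the EOC, rank two is therefore polynomially conditioned, whereas rank three can be exponentially ill conditioned. The last assertion of Theorem 4.1 gives a second remedy, valid at every rank $r\ge2$: freeze the biases.

Let $\mathbf a$ denote the trained parameters and $\mathbf a_0$ their initial value.

**Theorem 5.1** (Lazy training at every rank $r\ge2$)**.** *Assume (1) and $s=2/r$. There is an absolute constant $C_4$ for which the following holds with probability at least $1-1/M$. For all labels $y_i\in[-1,1]$ and all $\alpha\ge NM^{C_4}/|f_{\mathbf a_0}(x_1)|$, gradient descent on*
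$$\frac12\sum_i\Big(\alpha\big(f_{\mathbf a}(x_i)-f_{\mathbf a_0}(x_i)\big)-y_i\Big)^2$$
*with step $1/(\alpha^2\|K\|)$ has loss at most $n(1-M^{-C})^T$ after $T$ steps.*

*Proof.* See Appendix D.3. □

## 6 Conclusion and discussion

Up to polynomial factors, the centered RF-LR spectrum at initialization is determined by one scalar random walk. At the EOC and for $r\ge3$, depth and rank act in opposite directions through $L/r$, until the sample size or the width cuts the effect off. A change of order $1/r$ in the variance removes it.

The results have three limits. We do not identify the polynomial factor, so for $H=O(\log M)$ we obtain only a polynomial upper bound. The width must be polynomially large, and a superpolynomial condition number requires superpolynomial width. Finally, the training statements concern the lazy regime. Without output scaling, a network with a narrow bottleneck learns features [6], and we do not analyze that dynamics.

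## A Notation and standing estimates

### A.1 Finite-width effects

For $\theta\in(0,\pi]$, define $\theta^+\in(0,\pi/2]$ by the ReLU cosine map
$$\pi\cos\theta^+=\sin\theta+(\pi-\theta)\cos\theta .$$
Then $\theta^+\le\theta$ and $\theta^+=\theta+O(\theta^2)$. Hence $1/\theta^+\le1/\theta+C$.

Put $\nu_{\ell,i}=2d_{\ell-1}|\phi_{\ell,i}|^2/\rho_{\ell-1,i}^2$. Let $\mathcal G$ be the event that, for all $\ell\le L$ and $i\ne j$,
$$|\nu_{\ell,i}-1|\le CN^{-1/4},\qquad\big|\hat\theta_{\ell,ij}/\theta^+_{\ell-1,ij}-1\big|\le CN^{-1/4}.$$

**Lemma A.1.** $\mathbb P(\mathcal G^c)\le Cn^2LN^{-1/2}$.

*Proof.* Condition on the first $\ell-1$ layers, and suppose that the conditions hold for them. By (2), $\theta=\theta_{\ell-1,ij}>0$ almost surely. For a standard Gaussian vector $w$, let
$$a=\sqrt2\,\sigma(w^\top u_{\ell-1,i}),\qquad a'=\sqrt2\,\sigma(w^\top u_{\ell-1,j}),\qquad a''=\frac{a'-a\cos\theta^+}{\sin\theta^+}.$$
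The functions $a,a''$ are orthonormal in $L^2$. Their fourth moments are bounded, since $\|a-a'\|_4\le C\theta$ and $\sin\theta^+\ge c\theta$. By Chebyshev's inequality, their empirical Gram matrix over the $N$ neurons is within $N^{-1/4}$ of the identity with probability $1-CN^{-1/2}$. Lengths and angles in their span are then preserved up to a factor $1+O(N^{-1/4})$. Take a union bound. □

On $\mathcal G$, almost surely no preactivation vanishes. By (1), a product of $L$ factors $1+O(N^{-1/4})$ lies in $[1/2,2]$, and
$$\lambda_{\min}\big([\langle\phi_{1,i},\phi_{1,j}\rangle]_{ij}\big)\ge\delta/2.\tag{6}$$
Since $\cot\theta\le1/\theta\le(\cot\theta)_++1$, formula (2) also gives on $\mathcal G$
$$\frac1{\theta_{\ell,ij}}\le(1+CN^{-1/4})\frac{\xi_\ell}{\zeta_\ell}\Big(\frac1{\theta_{\ell-1,ij}}+C\Big)+\frac{|g_\ell|}{\zeta_\ell}+1.\tag{7}$$

**Comparison up to polynomial factors.** For nonnegative random variables, write $X\prec Y$ if there is an absolute constant $C$ such that
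$$\mathbb P\big(\{X>t^CY\}\cap\mathcal G\big)\le1/t\qquad\text{for all }t\ge nr/\delta .$$
Write $X\approx Y$ if $X\prec Y$ and $Y\prec X$. These relations are transitive and can be multiplied a bounded number of times. Note that $n,r,d,1/\delta\le t$, and that the range of $t$ does not involve $L$.

*With high probability* (w.h.p.) means outside an event of probability at most $M^{-10}$. Thus $\mathcal G$ holds w.h.p. Also, polynomially many (in $M$) relations $X\prec Y$ with a common constant hold together w.h.p. in the form $X\le M^CY$.

### A.2 The walks

We have $\gamma_r=\int_0^1x^{r-2}(1+x)^{-1}dx$, and $\frac12\le(1+x)^{-1}\le1-\frac x2$ on $[0,1]$. Together with the standard digamma bounds, this gives
$$\frac1{2(r-1)}\le\gamma_r\le\frac1{r-1}-\frac1{2r},\qquad\frac1r<\beta_r+\gamma_r<\frac1r+\frac1{3r^2}.$$
These inequalities and the values $\beta_2=-0.1159\ldots$ and $\beta_3=0.0621\ldots$ imply (3).

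The function $p\mapsto\log\mathbb E\chi_k^p$ has second derivative $\frac14\psi'(\frac{k+p}2)\le C/k$ on $|p|\le\frac12$. Let $S$ be one of the walks $\pm\log\vartheta$, $\pm\log q$, $\pm R$ and $\log(\vartheta^3/q)$, with drift $\mu$. Chernoff's bound gives
$$\mathbb P\Big(|S_{\ell+k}-S_\ell-k\mu|>C\big(\sqrt{kx/r}+x\big)\Big)\le2e^{-x}.\tag{8}$$
If $\mu\le-1/(6r)$, it follows that, with probability at least $1-2e^{-x}$,
$$S_{\ell+k}-S_\ell\le-k/(12r)+Cx.\tag{9}$$

**Lemma A.2.** *For $\ell\le m\le L-1$,*
$$\vartheta_m\prec\vartheta_\ell,\qquad\vartheta_m^3\prec q_\ell,\qquad\vartheta_m/q_\ell\prec\max\{1,e^{R_m}\}.$$

*Proof.* By (3), the walks $\log\vartheta$ and $\log(\vartheta^3/q)$ have drift at most $-1/(2r)$. So (9) gives the first two claims. The drifts of $\log q$ and $R$ sum to $-\gamma_r$, so one of them is at most $-1/(4r)$. If this holds for $\log q$, then $q_m\prec q_\ell$ and $\vartheta_m/q_\ell\prec e^{R_m}$. Otherwise $\vartheta_m/q_\ell\prec e^{R_\ell}\prec1$. □

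### A.3 The Jacobians

**Lemma A.3.** *The following hold uniformly over layers and samples.*

*(a) $\|D_{\ell,i}\|\prec1$ and $\rho_{\ell,i}\approx\rho_{\ell-1,i}$ for $\ell\le L$. Also $\theta_{\ell-1,ij}\prec\theta_{\ell,ij}$ for $\ell\le L-1$.*

*(b) Let $\Delta=D_{\ell+1,i}-D_{\ell+1,j}$. Then $\|\Delta\|^2\prec\theta_{\ell,ij}$ and $|\Delta u_{\ell,j}|^2\prec\theta_{\ell,ij}^3$. Given the first $\ell$ layers, the probability that $\Delta\ne0$ is at most $N\theta_{\ell,ij}$.*

*(c) Let $\Pi=D_{m,i}\cdots D_{\ell+1,i}$ with $1\le\ell\le m\le L$. Then $\|\Pi\|\approx\rho_{m,i}/\rho_{\ell,i}$. If $m\le L-1$ and $a=u_{\ell,j}\wedge u_{\ell,k}$, then $\|\wedge^2\Pi\|\,|a|\prec|(\wedge^2\Pi)a|$.*

*Proof.* (a) Use $\mathbb E\|D_{\ell,i}\|_F^2=e^sd_\ell$, then (2), then (7). The first formula in (2) also holds for $\ell=L$, with $\chi_1$ in place of $\chi_r$.

(b) A neuron $w$ contributes to $\Delta$ only if it separates $u_{\ell,i}$ from $u_{\ell,j}$. This event has probability $\theta_{\ell,ij}/\pi$ and is independent of $|w|$. On it, $|w^\top u_{\ell,j}|\le|w|\theta_{\ell,ij}$. So the conditional means of $\|\Delta\|_F^2$ and $|\Delta u_{\ell,j}|^2$ are at most $Cr\theta_{\ell,ij}$ and $Cr\theta_{\ell,ij}^3$. Apply Markov's inequality, and a union bound over neurons for the last claim.

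(c) A layer Jacobian has the form $N^{-1/2}\sum_k\mathbb 1[w_k^\top u>0]A_kw_k^\top$. Changing the signs of both $A_k$ and $w_k$ preserves $A_kw_k^\top$ and flips the indicator. The indicators are therefore fair coins, independent of these rank-one matrices. So the law of the Jacobian does not depend on $u$, and it is invariant under right multiplication by orthogonal matrices.

For $m>\ell$, it follows that $\Pi$ is independent of the first $\ell$ layers and has the law of $\Pi O$, with $O$ an independent Haar matrix. Project onto the top one or two right singular vectors of $\Pi$. The ratio $|\Pi u_{\ell,i}|/\|\Pi\|$ stochastically dominates $|O_{11}|$. Likewise, $|(\wedge^2\Pi)a|/(\|\wedge^2\Pi\||a|)$ stochastically dominates the modulus of a $2\times2$ minor of $O$.

For independent standard Gaussian vectors $z,z'\in\mathbb R^r$, these two quantities have the laws of $|z_1|/|z|$ and $|z_1z_2'-z_2z_1'|/|z\wedge z'|$. Both are at least $t^{-C}$ with probability $1-1/t$. Finally, $|\Pi u_{\ell,i}|=\rho_{m,i}/\rho_{\ell,i}$ on $\mathcal G$. The case $m=\ell$ is trivial. □

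## B Synchronization of the forward pass

Each log-angle fluctuates by about $\sqrt{\ell/r}$ at large depth. The next result says that all pairs share the same fluctuation.

**Proposition B.1.** *Uniformly in $1\le\ell\le L-1$ and $i\ne j$,*
$$\theta_{\ell,ij}\approx\vartheta_\ell,\qquad\rho_{\ell,i}^2\approx q_\ell .$$

*Proof sketch.* After $O(r\log t)$ layers, all angles are polynomially small. From then on, every pair evolves under the Jacobians of $x_1$, up to summable relative errors. By rotation invariance, every pair picks up the norm of their product.

*Proof.* Fix $\ell$ and $t\ge nr/\delta$. We work on $\mathcal G$, outside a bounded number of events of probability at most $1/t$. This suffices, since $t$ may be replaced by a fixed power.

**Step 1: contraction.** Fix a pair and condition on everything before $A^{(m)}$. A uniform hyperplane in $\mathbb R^r$ separates the two hidden states with probability $\theta_m/\pi$. Its pullback by $A^{(m)}$ is a uniform hyperplane in $\mathbb R^N$. Hence $Z=\theta_m/\hat\theta_m$ has mean one.

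The event $\{g_m\ge1,\ \xi_m\ge\sqrt r+1,\ \zeta_m\le\sqrt r\}$ has probability at least $c$, for all $r\ge2$. On it, (2) gives
$$1+\cot\theta_m\ge(1+r^{-1/2})(1+\cot\hat\theta_m).$$
On $(0,\pi/2]$, the function $\log(1+\cot\theta)$ is Lipschitz in $\log\theta$. So $Z\le1-cr^{-1/2}$ on this event, and
$$\mathbb E\sqrt Z=1-\tfrac12\mathbb E(\sqrt Z-1)^2\le1-c/r .$$
The conditions of $\mathcal G$ up to layer $m$ do not involve $A^{(m)}$, and they give $\hat\theta_m\le(1+CN^{-1/4})\theta_{m-1}$. By induction, $\mathbb E[\sqrt{\theta_m};\mathcal G]\le2e^{-cm/r}$. Markov's inequality and a union bound give, with a smaller $c$,
$$\max_{i,j}\sqrt{\theta_{m,ij}}\le t^Ce^{-cm/r}\qquad\text{for all }m.\tag{10}$$

**Step 2: summable errors.** By a union bound, the following hold at every layer $m\le\ell$ with loss $(tm)^C$:

- parts (a) and (b) of Lemma A.3;
- the bound $|g_m|/\xi_m\prec1$;
- part (c) of Lemma A.3 for the product $D_{\ell,1}\cdots D_{m+1,1}$.

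Put $\varepsilon_m=(tm)^{C'}\max_{ij}\sqrt{\theta_{m-1,ij}}$, where $C'$ is large enough to absorb the products of these losses in Steps 4 and 5. By (10), we can choose $T=\lceil C_1r\log t\rceil$ so that $\sum_{m>T}\varepsilon_m\le1/10$ and all angles from layer $T$ on are at most $1$.

**Step 3: layers up to $T$.** Apply (8) to the variables of every pair. All products of $\xi_m/\zeta_m$ or of $e^s\xi_m^2/r$ over subintervals of $[1,T]$ lie in $[t^{-C},t^C]$. Unroll (2) and (7), starting from $\theta_{0,ij}\ge\sqrt\delta$. This shows that $\vartheta_m$, $q_m$, $\rho_{m,i}$ and $\theta_{m,ij}$ all lie in $[t^{-C},t^C]$ for $m\le T$. The claim follows if $\ell\le T$, so assume $\ell>T$.

**Step 4: norms, and the pair $(1,2)$.** By (2), $\rho_{\ell,1}^2=(r/d)\,q_\ell\prod_{m\le\ell}\nu_{m,1}$. For $m>T$,
$$|D_{m,i}u_{m-1,i}-D_{m,1}u_{m-1,1}|\le\|D_{m,i}-D_{m,1}\|+\|D_{m,1}\|\theta_{m-1,1i}\le\varepsilon_m|D_{m,1}u_{m-1,1}|.$$
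So $\rho_{\ell,i}/\rho_{\ell,1}$ is within a factor $2$ of $\rho_{T,i}/\rho_{T,1}$. This proves the claim on norms. For the pair $(1,2)$ and $m>T$, formula (2) gives
$$\cot\theta_m=\frac{\xi_m}{\zeta_m}\cot\theta_{m-1}\,\exp\big(O(\varepsilon_m+N^{-1/4})\big).$$
Hence $\vartheta_\ell\cot\theta_\ell$ is within a constant factor of $\vartheta_T\cot\theta_T$. This proves the claim for that pair.

**Step 5: all pairs.** Put
$$a_m=u_{m,i}\wedge u_{m,j},\qquad U_m=\frac{\wedge^2D_{m,1}}{|D_{m,1}u_{m-1,1}|^2},\qquad\Pi_m=U_\ell\cdots U_{m+1}.$$
Then $|a_m|=\sin\theta_{m,ij}$. Writing $D_i=D_{m,i}$ and $u_i=u_{m-1,i}$, we have
$$|D_iu_i||D_ju_j|\,a_m=(\wedge^2D_i)a_{m-1}+D_iu_i\wedge(D_j-D_i)u_j .$$
The last term has norm at most $(tm)^C\theta_{m-1,ij}^{3/2}$. Replace $D_i$ by $D_1$ in the first term on the right, and replace both normalizing factors by $|D_1u_1|$. For $m>T$, Lemma A.3(a) and (b) give
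$$|a_m-U_ma_{m-1}|\le(tm)^C\max_{k,k'}\sqrt{\theta_{m-1,kk'}}\ |a_m|.$$
Lemma A.3(c) is unaffected by scalar factors, so $\|\Pi_m\||a_m|\le(tm)^C|\Pi_ma_m|$. Therefore
$$|\Pi_ma_m-\Pi_{m-1}a_{m-1}|\le\varepsilon_m|\Pi_ma_m| .$$
Thus $|a_\ell|$ is within a factor $2$ of $|\Pi_Ta_T|$. By Step 3 and Lemma A.3(c), it is within a factor $t^C$ of $\|\Pi_T\|$. This norm does not depend on the pair, so Step 4 completes the proof. □

## C Proof of Theorem 4.1

### C.1 Crossing one hyperplane

Let $P_u$ denote the orthogonal projection onto $u^\perp$.

**Lemma C.1.** *Let $u_1,\dots,u_n\in\mathbb S^{r-1}$ have pairwise angles in $[\theta/Q,\theta]$, where $\theta\le1\le Q$. For $V\in(\mathbb R^r)^n$, put*
$$\Phi_V(w)=\sum_i\mathbb 1[w^\top u_i>0]\,w^\top V_i .$$
*Let $w_1,\dots,w_N$ be independent standard Gaussian vectors. With probability at least $1-(nrQ)^C/(N\theta)$, for all $V$,*
$$\frac1N\sum_k\Phi_V(w_k)^2\ge\frac{c\,\theta}{Qn^2}\sum_i|P_{u_i}V_i|^2 .$$

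*Proof.* Put $\epsilon=\theta/(20Qn)$. Fix $i$ and write $w=y+zu_i$ with $y\perp u_i$. With probability at least $0.9$, we have $|y^\top u_j|>\epsilon$ for all $j\ne i$. For such $y$, the function $z\mapsto\Phi_V(w)$ is affine on $(-\epsilon,0)$ and on $(0,\epsilon)$. The two affine functions differ by $y^\top V_i+z\,u_i^\top V_i$.

On either interval, an affine function $p$ satisfies $\int p^2\ge c\epsilon\,(p(0)^2+\epsilon^2p'^2)$. Also $|y^\top V_i|\ge|P_{u_i}V_i|/2$ with probability at least $0.6$. Hence, in Gaussian $L^2$,
$$\|\Phi_V\|_2^2\ge c\epsilon\big(|P_{u_i}V_i|^2+\epsilon^2(u_i^\top V_i)^2\big).\tag{11}$$

To pass to the sample, write
$$\Phi_V=\Psi+\mathbb 1[w^\top u_1>0]\,w^\top\textstyle\sum_iV_i,\qquad \Psi=\displaystyle\sum_i\big(\mathbb 1[w^\top u_i>0]-\mathbb 1[w^\top u_1>0]\big)w^\top V_i .$$
The $i$-th term of $\Psi$ is supported on a cone of probability at most $\theta$. There it is bounded by $|w|(|P_{u_i}V_i|+\theta|u_i^\top V_i|)$. So (11) gives
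$$\|\Psi\|_p\le(nrQ)^C\theta^{1/p-1/2}\|\Phi_V\|_2,\qquad p=2,4.$$
The $L^4$ norm of $\Phi_V-\Psi$ is at most a constant times its $L^2$ norm. Therefore
$$\|\Phi_V\|_4^4\le(nrQ)^C\theta^{-1}\|\Phi_V\|_2^4.$$
The functions $\Phi_V$ form a space of dimension at most $nr$. By Chebyshev's inequality, the empirical Gram matrix of an orthonormal basis is within $1/2$ of the identity, with the stated probability. Now average (11) over $i$. □

### C.2 Setup

Put $F=f(x_1)^2$. By Lemma A.3(a) and Proposition B.1, $f(x_i)^2\approx q_{L-1}\approx F$ for all $i$. Lemma A.3 then gives, for $1\le\ell\le m\le L-1$,
$$|b_{\ell,i}|^2\approx|b_{\ell+1,i}|^2\approx\frac F{q_\ell},\qquad\|D_{m,1}\cdots D_{\ell+1,1}\|^2\approx\frac{q_m}{q_\ell},\tag{12}$$
$$|\iota_{m,i}|^2\prec\frac{F\vartheta_m}{q_m},\qquad\langle\iota_{m,i},u_{m,1}\rangle^2\prec\frac{F\vartheta_m^3}{q_m}.\tag{13}$$
W.h.p., all these relations and those of Appendices A and B hold with loss $M^C$. For a unit vector $v\perp\mathbf 1$, the squared norm of the $m$-th term of (4) is then at most
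$$M^CF\,\frac{\vartheta_m}{q_\ell}\ \text{ in general},\qquad M^CF\,\frac{\vartheta^3_m}{q_\ell}\le M^{C'}F\ \text{ if }P_{u_{m,1}}I_m(v)=0.\tag{14}$$

**The readout part.** By (12) and Proposition B.1, $|b_{\ell,i}|^2|\phi_{\ell,i}|^2\approx F$ for all $\ell\le L$. Hence $\operatorname{tr}K^A\le M^CF$. The Schur product theorem and (6), applied to the first layer, give
$$\lambda_{\min}(K^A)\ge\tfrac\delta2\min_i|b_{1,i}|^2\ge M^{-C}F .$$
This proves the last assertion of the theorem. It also shows that $\lambda_j\ge M^{-C}F$ for all $j$.

**Boundary layers.** Let $C_2$ be a large constant, fixed below. By (9), there is $p=\lceil C_3r\log M\rceil$ such that w.h.p. $\vartheta_{\ell'}\le M^{-C_2}\vartheta_\ell$ whenever $\ell'-\ell\ge p-1$. Then
$$\frac{M^{C_2}}N\le\vartheta_\ell\le M^{-C_2}\quad(p\le\ell\le\tau-p),\qquad\vartheta_\ell\le\frac{M^{-C_2}}N\quad(\ell\ge\tau+p).\tag{15}$$
The drift of $R$ is $O(1/r)$. So (8) gives, w.h.p.,
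$$\omega:=\max_{|\ell-\ell'|\le2p}|R_\ell-R_{\ell'}|=O(\log M).$$
We claim that, for all $k\ge1$,
$$R^*_{k+2p}\ge R_k^*-\omega.\tag{16}$$
This is clear if $R_k^*\le\omega$. Otherwise, let $\ell_0$ be the first layer with $R_{\ell_0}\ge R_k^*$. Since $R_0=0$, we have $\ell_0>2p$. The $2p$ layers before $\ell_0$ supply $2p$ further values of at least $R^*_k-\omega$, which proves (16).

From now on, fix $j$ and put $k=\lceil j/(r-1)\rceil$.

### C.3 Upper bound

By (15) and Lemma A.3(b), w.h.p. all innovations of layers beyond $\tau+p$ vanish, provided $C_2$ is large. Among the layers up to $\tau+p$, select the $k-1$ with the largest $R_m$, or all of them if there are fewer.

Every unselected layer $m\le\tau+p$ satisfies $R_m\le R_k^*+2\omega$. Indeed, $R_m\le R^*_{k-p}$ if $k>p$, and $R_m\le R_1^*+\omega$ if $k\le p$. In both cases (16) applies.

Impose $P_{u_{m,1}}I_m(v)=0$ for each selected layer. These are at most $(k-1)(r-1)\le j-1$ linear conditions on $v\perp\mathbf 1$. For a unit vector satisfying them, (14) and Lemma A.2 bound the squared norm of every term of (4) by $M^CFe^{R_k^*+2\omega}$. Add the readout part and apply the Courant–Fischer theorem. This gives $\lambda_j\le M^{C}Fe^{R_k^*}$.

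### C.4 Lower bound

If $R^*_{k+2p}=0$, the lower bound follows from (16) and the readout part. Otherwise, there is a set $\mathcal L$ of $k$ layers in $[p,\tau-p]$ with $R_\ell\ge R^*_{k+2p}$. We choose it as a function of the walks. By (16), it suffices to prove
$$\lambda_j\ge M^{-C}F\min_{\ell\in\mathcal L}e^{R_\ell}.\tag{17}$$
In Steps 1–3, the exponents $C$ do not depend on $C_2$.

**Step 1: Gaussian conditioning.** Let $\mathcal H$ be generated by all $W^{(\ell)}$, all $h^{(\ell)}(x_i)$ and all $D_{\ell,1}$. On $\mathcal G$, it determines the walks, $F$, $\mathcal L$ and the vectors $b_{\ell,1}$.

Let $E_\ell\subset\mathbb R^N$ be spanned by the vectors $\phi_{\ell,i}$ and the columns of $\operatorname{diag}(\mathbb 1[W^{(\ell)}u_{\ell-1,1}>0])W^{(\ell)}$. Reveal $\mathcal H$ layer by layer. At layer $\ell$, the space $E_\ell$ is already known, and we learn exactly the restriction of $A^{(\ell)}$ to it. What is revealed later depends on $A^{(\ell)}$ only through this restriction. So, given $\mathcal H$, the restrictions of the $A^{(\ell)}$ to $E_\ell^\perp$ are independent and keep their Gaussian laws.

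Consequently, the linearized innovations
$$\iota^0_{\ell,i}=(D_{\ell+1,i}-D_{\ell+1,1})^\top b_{\ell+1,1}$$
are conditionally jointly Gaussian and independent across layers.

**Step 2: their covariance.** Take $\ell\in\mathcal L$ and $V_2,\dots,V_n\perp u_{\ell,1}$. Let $w_1,\dots,w_N$ be the rows of $\sqrt r\,W^{(\ell+1)}$, and use the notation of Lemma C.1 with $u_i=u_{\ell,i}$. Computing the distance to $E_{\ell+1}$ gives
$$\operatorname{Var}\Big(\sum_{i\ge2}\langle V_i,\iota^0_{\ell,i}\rangle\,\Big|\,\mathcal H\Big)=\frac{2e^s|b_{\ell+1,1}|^2}{r}\ \min_{V'}\frac1N\sum_{m=1}^N\Phi_{V'}(w_m)^2 .$$
In the minimum, $V_1'$ is arbitrary and $V_i'\in V_i+\mathbb Ru_i$ for $i\ge2$. All angles at layer $\ell$ are small, so $|P_{u_i}V_i'|=|P_{u_i}V_i|\ge|V_i|/2$.

Apply Lemma C.1 conditionally on the first $\ell$ layers, with $\theta=M^C\vartheta_\ell$ and $Q=M^{2C}$. Take a union bound over all layers with $M^{C_2}/N\le\vartheta_\ell\le M^{-C_2}$, which include $\mathcal L$ by (15). For large $C_2$ we obtain, on an $\mathcal H$-measurable event of high probability,
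$$\operatorname{Var}\Big(\sum_{i\ge2}\langle V_i,\iota^0_{\ell,i}\rangle\,\Big|\,\mathcal H\Big)\ge M^{-C}Fe^{R_\ell}\sum_{i\ge2}|V_i|^2 .$$

**Step 3: a least singular value.** For $i=2,\dots,j+1$, stack the vectors
$$(Fe^{R_\ell})^{-1/2}P_{u_{\ell,1}}\iota^0_{\ell,i},\qquad\ell\in\mathcal L,$$
into a column of length $k(r-1)\ge j$, using $\mathcal H$-measurable orthonormal bases. Keep the first $j$ rows, and call the resulting square matrix $Z^0$.

Given $\mathcal H$, the entries of $Z^0$ are jointly Gaussian with covariance at least $\varsigma^2\mathrm{Id}$, where $\varsigma=M^{-C}$. So $Z^0$ has the law of $Z'+\varsigma\Gamma$, where $\Gamma$ has independent standard Gaussian entries and is independent of $Z'$. Each column is within distance $\varsigma x$ of the span of the others with probability at most $x$. The least singular value is at least $j^{-1/2}$ times the smallest such distance. Hence $\sigma_{\min}(Z^0)\ge M^{-C}$ w.h.p.

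Let $Z$ be the same matrix built from the true innovations. By (4), (14) and Lemma A.2,
$$|b_{\ell+1,i}-b_{\ell+1,1}|^2\le M^CFe^{R_\ell}.$$
Therefore
$$|\iota_{\ell,i}-\iota^0_{\ell,i}|^2\le\|D_{\ell+1,i}-D_{\ell+1,1}\|^2\,|b_{\ell+1,i}-b_{\ell+1,1}|^2\le M^C\vartheta_\ell\,Fe^{R_\ell}.$$
By (15), $\|Z-Z^0\|\le M^{C-C_2/2}$. We now fix $C_2$ large enough that $\sigma_{\min}(Z)\ge M^{-C}$.

**Step 4: conclusion.** The vectors $v\perp\mathbf 1$ supported on $\{1,\dots,j+1\}$ form a space of dimension $j$. For these vectors, $\sum_{i\ge2}v_i^2\ge|v|^2/n$. Since $\iota_{\ell,1}=0$, Step 3 gives
$$\sum_{\ell\in\mathcal L}|I_\ell(v)|^2\ge M^{-C}F\min_{\ell\in\mathcal L}e^{R_\ell}\,|v|^2 .$$
By (4), $|I_\ell(v)|\le|B_\ell(v)|+M^C|B_{\ell+1}(v)|$. So the left side is at most $M^Cv^\top K^cv$, and the Courant–Fischer theorem gives (17). A union bound over $j$ completes the proof of Theorem 4.1. □

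## D Proofs for conditioning and training

### D.1 Proofs of Corollaries 4.1 and 5.1

Put $\Lambda=\log M$. W.h.p., (8) and (9) hold on all intervals with $x=C\Lambda$.

**Corollary 4.1.** By (3), the drift of $R$ is at least $1/(6r)$. So $R_{\ell'}\ge R_\ell-C\Lambda$ for all $\ell\le\ell'$. It follows that
$$R_k^*=R_{(\tau-k+1)_+}+O(\Lambda).$$
Put $k=\lceil j/(r-1)\rceil$ and $k'=\min\{\tau,k-1\}$. Theorem 4.1 and (8) give
$$\log(\lambda_1/\lambda_j)=R_\tau-R_{\tau-k'}+O(\Lambda)=\beta_rk'+O\big(\sqrt{\beta_rk'\Lambda}+\Lambda\big).$$
Applying (8) to $\log\vartheta$ at times $\tau-1$ and $\tau$ gives
$$\sqrt{\gamma_r\tau}=\sqrt{\min\{\gamma_rL,\log N\}}+O(\sqrt\Lambda).$$
Hence $\sqrt{\beta_rk'}=\sqrt{H_j}+O(\sqrt\Lambda)$, and (5) follows. □

**Corollary 5.1.** In part 1, (9) gives $R_1^*\le C\Lambda$, and Theorem 4.1 applies. The listed cases follow from (3).

In part 2, take $M=nrL/\delta$. By the law of large numbers, $\tau=L-1$ with probability tending to one. Also $\lceil(n-1)/(r-1)\rceil>L-1$. So Theorem 4.1 gives
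$$\log\kappa_\perp=\max_{0\le\ell<L}R_\ell+o(\sqrt L)$$
with probability tending to one. The steps of $R$ are centered, with variance $v_r$. Donsker's theorem and the reflection principle give the limit. □

### D.2 Proof of Theorem 4.2

Let $C_*$ be a large constant. If $L\le M^{C_*}$, apply Corollary 4.1 with $M^{C_*+1}$ in place of $M$ and with $\log N\ge\gamma_rL$. So assume $L>M^{C_*}$, and put $k=\lceil j/(r-1)\rceil\le n$. For large $N$, the event $\mathcal G$ holds w.h.p.

The relation $\prec$ does not involve $L$, so we may use a weighted union bound. Among the estimates used in Appendix C, those whose smallest layer index is $\ell$ number at most a fixed power of $n(L-\ell+1)$. Hence, w.h.p., each holds with loss $(M(L-\ell+1))^C$. In the same way, (9) gives, for all $\ell\le\ell'$,
$$R_\ell\le R_{\ell'}-\frac{\ell'-\ell}{12r}+C\log\big(M(L-\ell)\big).\tag{18}$$

**Upper bound.** Impose $P_{u_{m,1}}I_m(v)=0$ for the $k-1$ layers $m>L-k$. By (14), their terms in (4) contribute at most $(ML)^CF=(ML)^CFe^{R_0}$. So does $K^A$.

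Every other term of (4) has $\ell\le m\le L-k$. By (14) and $\vartheta_m\prec\vartheta_\ell$, its squared norm is at most $(M(L-\ell))^CFe^{R_\ell}$. Using (18) and $k,r\le M$,
$$\lambda_j\le F\sum_{\ell=0}^{L-k}\big(M(L-\ell)\big)^Ce^{R_\ell}\le M^{C'}Fe^{R_{L-k}} .$$

**Lower bound.** Apply Steps 1–4 of Appendix C.4 with the fixed set $\mathcal L=\{L-k,\dots,L-1\}$. They use only estimates whose layer indices are at least $L-n$, so all losses are $M^C$. They also require $M^{C_2}/N\le\vartheta_\ell\le M^{-C_2}$ on $\mathcal L$. The right inequality holds w.h.p. by (9) when $C_*$ is large, and the left one holds w.h.p. when $N$ is large. Then (17) and (18) give $\lambda_j\ge M^{-C}Fe^{R_{L-k}}$.

Thus $\log(\lambda_1/\lambda_j)=R_{L-1}-R_{L-k}+O(\log M)$. Apply (8) to these at most $n$ increments. □

### D.3 Proof of Theorem 5.1

The drift of $\log q$ is $s-\beta_r-\gamma_r\ge1/(2r)$. So w.h.p. $\rho_{\ell,i}\ge M^{-C}$ and $|b_{\ell,i}|^2\le M^CF$ for all $\ell$ and $i$. Together with the bounds on $K^A$, this puts all eigenvalues of the full matrix $K$ in $[M^{-C}F,M^CF]$.

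W.h.p. we also have $\|N^{-1/2}W^{(\ell)}\|\le M^C$ for all $\ell$, and every row $w$ of $W^{(\ell)}$ satisfies
$$|w^\top u_{\ell-1,i}|\ge|w|/(NM^C).\tag{19}$$

**Stability of the Jacobian.** Let $|\mathbf a-\mathbf a_0|\le\varepsilon:=M^{-C_5}/N$, with $C_5$ large. Fix $i$, and first keep the activation pattern of $x_i$ frozen. By Lemma A.3, all consecutive products of the normalized matrices $D_{\ell,i}\rho_{\ell-1,i}/\rho_{\ell,i}$ have norm at most $M^C$.

The perturbation changes each normalized matrix by at most $M^C\varepsilon$. It adds normalized biases $c^{(\ell)}/\rho_{\ell,i}$ of at most the same size. Expanding shows that each consecutive product changes by at most
$$M^C\big((1+M^{2C}\varepsilon)^L-1\big)\le M^{C'}\varepsilon.$$
So $h^{(\ell)}(x_i)$ and $b_{\ell,i}$ have relative changes of at most $M^{C''}\varepsilon$. By (19), the frozen pattern is therefore the true one. The Jacobian $J$ of $(f(x_i))_i$ thus satisfies
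$$\|J(\mathbf a)-J(\mathbf a_0)\|\le M^C\varepsilon\sqrt F .$$
For large $C_5$, this gives $\|J(\mathbf a)J(\mathbf a')^\top-K\|\le\lambda_{\min}(K)/2$ for all $\mathbf a,\mathbf a'$ in the ball.

**Convergence.** A step inside the ball multiplies the residual $e$ by $\mathrm{Id}-\bar JJ^\top/\|K\|$, where $\bar J$ is the average of $J$ along the step. This matrix has norm at most
$$1-\frac{\lambda_{\min}(K)}{2\|K\|}\le1-M^{-C}.$$
A step from a point of the ball has length at most $2|e|/(\alpha\|K\|^{1/2})$, and initially $|e|\le\sqrt n$. The lengths therefore sum to at most $M^C/(\alpha\sqrt F)$, which is less than $\varepsilon$ for large $C_4$. By induction, the iterates stay in the ball, and the loss bound follows. □
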